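# Nonseparable Spline αBB Underestimators: Convergence to the Convex Envelope at Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline αBB underestimator is obtained by subtracting a separable, smooth, piecewise quadratic perturbation from a $C^2$ function on a box. In two or more variables it need not approach the convex envelope as the partition is refined. We show that nonseparable perturbations do, and we determine the worst-case rates in fixed dimension $n$ for functions with a Lipschitz continuous Hessian. A $C^1$ perturbation that is quadratic on $M$ convex polytopes achieves the error $O(M^{-1/n})$, and no partition gives a better order. On a rectangular grid with $N$ intervals per variable and $n\ge2$, the best order for splines of degree $k\ge2$ in each variable is $N^{-(k-1)/(k+1)}$. For large $N$ the grid underestimators give the exact global minimum, provided the minimizer is unique, interior and nondegenerate. For $k=2$, a semidefinite program built from interval Hessians of width $O(1/N)$ attains the order $N^{-1/3}$ in volume.

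**Key words:** αBB, Convex envelope, Convex underestimator, Global optimization, Splines

## 1. Introduction

This paper asks how closely the convex envelope of a $C^2$ function can be approached by subtracting a smooth spline from the function. The αBB algorithm (Maranas and Floudas, 1994; Adjiman et al., 1998) relaxes a function $f$ over a box $X\subset\mathbb R^n$ by

$$\phi(x):=f(x)-q(x),$$

where $q$ is a separable concave quadratic that vanishes at the vertices. Meyer and Floudas (2005) replaced each univariate term of $q$ by a quadratic spline. They proved that, with suitable curvatures, $\phi$ remains continuously differentiable, convex and below $f$. They presented αBB convexification as an approximate solution of the problem

$$\min_q\ \mu(q)\quad\text{subject to}\quad f-q\ \text{convex on }X,\qquad q\ge0\ \text{on }X,$$

where $\mu$ measures the separation. The smallest feasible $q$ is $f-E$, where $E$ is the convex envelope. Their theorem establishes feasibility, but it does not bound the distance from this optimum. For a bilinear term that distance stays bounded away from zero for every choice of knots (Illustration 1).

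Other refinements of αBB use exponential perturbations (Akrotirianakis and Floudas, 2004), nondiagonal terms (Skjäl et al., 2012) or smaller α values (Nerantzis and Adjiman, 2019). Gounaris and Floudas (2008a) reach the envelope of a univariate function by convexifying piecewise αBB underestimators. Their multivariate method (2008b) works through projections and linear supports. Lasserre and Thanh (2013) compute convex polynomial underestimators of polynomials by semidefinite programming. Zhu et al. (2026) construct convergent polyhedral relaxations of factorable functions.

Related questions arise for finite elements. Choné and Le Meur (2001) showed that convex piecewise linear functions on regular meshes need not be dense among convex functions. Aguilera and Morin (2008) and Wachsmuth (2017) obtained convergence with discrete Hessians and with higher-order elements. The error bounds there require a smooth target, whereas an envelope over a box may have kinks. We know of no earlier rate of convergence to the envelope for multivariate spline perturbations.

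Here we keep smoothness, convexity, underestimation and exactness at the vertices, and add convergence to $E$ for every $C^2$ function. For Lipschitz continuous Hessians and fixed $n\ge2$, the worst-case errors are as follows. Each row uses $O(N^n)$ pieces.

| Perturbation | Best order of the error |
|---|---|
| separable (Meyer and Floudas, 2005) | $1$ |
| quadratic in each variable, rectangular grid | $N^{-1/3}$ |
| degree $k\ge2$ in each variable, rectangular grid | $N^{-(k-1)/(k+1)}$ |
| quadratic, convex polytopes | $N^{-1}$ |

These orders are optimal within the stated classes. Outside them, a maximum of $O(N^n)$ affine functions approximates $E$ to order $N^{-2}$ (Bronshtein and Ivanov, 1975). Such a relaxation is in general nonsmooth, and it cannot equal $f$ on an open set where $f$ is strictly convex. Our grid underestimators can.

The theorems are stated in Section 2 and interpreted in Section 3. Section 4 collects properties of spline operators. Sections 5 and 6 contain the two constructions, Section 7 the lower bounds, and Section 8 the computation of the perturbations.

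## 2. Nonseparable Spline Underestimators

After scaling, $X=[0,1]^n$. Let $f\in C^2(\mathbb R^n)$ and $X':=[-1,2]^n$. Distances and Lipschitz constants refer to the norm $\|\cdot\|_1$, and $U(x,r)$ is the closed ball in this norm. Matrices carry the spectral norm. Define

$$L:=\max_{x\in X'}\max_i|\partial_if(x)|,\qquad \omega(t):=\max_{\substack{x,y\in X'\\ \|x-y\|_1\le t}}\|\nabla^2f(x)-\nabla^2f(y)\|.$$

We assume $L>0$, since otherwise $f$ is constant on $X$. Note that $\omega(jt)\le j\omega(t)$ for positive integers $j$. The convex envelope of $u$ over $X$ is written $\operatorname{env}u$, and $E:=\operatorname{env}f$. The constants $C,C_1,C_2,N_0$ depend only on $n$ and the degree $k$, and $C$ may change from line to line.

DEFINITION. A perturbation $q\in C^1(X)$ is *admissible* if $q\ge0$, $q$ vanishes at the vertices of $X$, and $\phi=f-q$ is convex. In that case $\phi\le E$, and we set

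$$\mu_\infty(q):=\max_X\,(E-\phi),\qquad \mu_1(q):=\int_X(E-\phi)\,dx\le\mu_\infty(q).$$

The perturbation of Meyer and Floudas with $N$ intervals per variable is admissible and is quadratic on each of $N^n$ boxes. The first theorem uses the same order of pieces.

THEOREM 2.1. *For every $N\ge N_0$ there is a partition of $X$ into at most $CN^n$ convex polytopes, and an admissible $q$ of total degree at most two on each of them, such that*

$$\mu_\infty(q)\le C\big(\omega(1/N)+L/N\big).$$

The second theorem keeps the rectangular grid. Put $h:=1/N$. A *cube* is a cell of the grid $h\mathbb Z^n$. Let $\mathcal S_{k,N}$ be the space of $C^{k-1}$ functions on $X$ that are polynomials of degree at most $k$ in each variable on each cube. The separable quadratic splines with these knots form a subspace of $\mathcal S_{2,N}$.

Let $D$ be the set of interior points $x$ of $X$ such that $\nabla^2f(x)\succ0$ and

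$$f(y)>f(x)+\nabla f(x)\cdot(y-x)\qquad\text{for all }y\in X\setminus\{x\}.$$

THEOREM 2.2. *Let $k\ge2$ and $\delta:=N^{-(k-1)/(k+1)}$. For every $N\ge N_0$ there is an admissible $q_N\in\mathcal S_{k,N}$ with*

$$\mu_\infty(q_N)\le C\big(\omega(\delta)+L\delta\big).$$

*On each compact subset of $D$, $q_N$ vanishes for all sufficiently large $N$. In particular, suppose that $f$ has a unique global minimizer on $X$, which is interior and has a positive definite Hessian. Then $\min_X(f-q_N)=\min_Xf$ for all sufficiently large $N$.*

For a Lipschitz continuous Hessian, $\omega(t)=O(t)$. The resulting orders cannot be improved, even for polynomials and even in volume.

THEOREM 2.3. (a) *Let $n\ge1$ and $f=\sum_i(x_i-x_i^3)$. Let $q$ be admissible and of total degree at most two on each of $M$ disjoint open sets whose union has full measure in $X$. Then*

$$(n+1)\,\mu_1(q)\ge\mu_\infty(q)\ge\tfrac1{60}M^{-1/n}.$$

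(b) *Let $n\ge2$, $k\ge2$, $f=-x_1x_2$, and $0=t_0<\dots<t_N=1$. Let $q$ be admissible and, for all fixed $x_2,\dots,x_n$, a polynomial of degree at most $k$ in $x_1$ on each $[t_{j-1},t_j]$. Then*

$$\mu_1(q)\ge c_kN^{-(k-1)/(k+1)},$$

*where $c_k>0$ depends only on $k$.*

## 3. Geometric Interpretation

**Illustration 1:** Take $f=-x_1x_2$ on $[0,1]^2$. Its envelope $E=-\min\{x_1,x_2\}$ (McCormick, 1976) has a kink along the diagonal. For any admissible $q$, convexity of $\phi$ on the diagonal gives $q(\frac12,\frac12)\ge\frac14$. If $q$ is separable, then

$$q(\tfrac12,0)+q(0,\tfrac12)=q(\tfrac12,\tfrac12)+q(0,0)\ge\tfrac14 .$$

Since $E=f$ at the two points on the left, $\mu_\infty(q)\ge\frac18$.

Oblique pieces remove this obstruction. For $0<\varepsilon<1$, let $\chi(t)=t^2/(2\varepsilon)$ if $|t|\le\varepsilon$ and $\chi(t)=|t|-\varepsilon/2$ otherwise. The function

$$\phi=-\frac{x_1+x_2}{2}+\frac{\chi(x_1-x_2)}{2-\varepsilon}$$

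corresponds to an admissible perturbation with three quadratic pieces and $\mu_\infty\le\varepsilon/4$.

The exponent for rectangular pieces has an informal explanation. Rounding the kink over a width $\delta$ costs an error of order $\delta$ and creates derivatives of order $k+1$ and size $\delta^{-k}$. A spline of degree $k$ then reproduces the Hessian only up to $h^{k-1}\delta^{-k}$, and this much curvature has to be added everywhere. The two costs balance when $\delta^{k+1}=h^{k-1}$.

## 4. Properties of the Spline Operators

We first bound the slopes of an envelope, and then estimate the Hessian of a spline approximation. Two functions are used throughout:

$$b(x):=\sum_ix_i(1-x_i),\qquad d_v(x):=\sum_i(1-2v_i)(x_i-v_i),$$

where $v$ is a vertex of $X$. The function $d_v$ is affine and equals $\|x-v\|_1$ on $X$.

LEMMA 4.1. *If $u$ is $K$-Lipschitz on $X$, then $\operatorname{env}u$ is the supremum of the affine minorants of $u$ with slopes in $[-K,K]^n$.*

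*Proof.* The envelope is the supremum of all affine minorants. Suppose a minorant $\ell$ has slope $p_1>K$ in the first variable. On $X$,

$$\ell(y)\le\ell(y)+(p_1-K)(1-y_1)=\ell(1,y_2,\dots,y_n)-K(1-y_1)\le u(y).$$

This gives a minorant that is at least $\ell$ and has first slope $K$. Slopes below $-K$ and the other variables are treated in the same way. □

Let $\Xi$ be a list of nonzero integer vectors that still spans $\mathbb R^n$ after any $k\ge2$ of them are deleted. The *box spline* $B$ is the density of $\sum_{\xi\in\Xi}t_\xi\xi$, where the $t_\xi$ are independent and uniform on $[-\frac12,\frac12]$. It is even, and it is supported in $U(0,R)$ for some integer $R\ge n$. Define

$$Vu(x):=\sum_{z\in\Gamma}u(z)\,B\Big(\frac{x-z}{h}\Big),\qquad \Gamma:=h\Big(\mathbb Z^n+\tfrac12\sum_{\xi\in\Xi}\xi\Big).$$

We use the following facts from de Boor et al. (1993, Chapter I). The functions $B$ and $Vu$ are piecewise polynomials of class $C^{k-1}$ and total degree at most $|\Xi|-n$. The pieces of $Vu$ are the cells cut out by the hyperplanes $H+hj$, where $H$ is spanned by $n-1$ members of $\Xi$ and $j\in\mathbb Z^n$. Hessians of splines are always evaluated inside the cells.

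Two lists are needed.

* $\Xi_1$ contains each unit vector $e_i$ exactly $k+1$ times. Then $B$ is a tensor product B-spline and $Vu|_X\in\mathcal S_{k,N}$.
* $\Xi_2$ consists of $e_1,\dots,e_n$, $(1,\dots,1)$ and $(1,2,\dots,n)$. Any $n$ of these are independent, so $k=2$ is allowed. Then $Vu$ is $C^1$ and quadratic on at most $C$ convex polytopes in each cube.

LEMMA 4.2. *Let $x\in\mathbb R^n$ and $U:=U(x,Rh)$.*

(a) *$Vu(x)$ is a convex combination of values of $u$ on $U$. The operator $V$ reproduces affine functions, and $Vb-b$ is constant.*

(b) *If $u$ is $K$-Lipschitz on $U$, then $|Vu(x)-u(x)|\le RKh$ and $|\partial_iVu(x)|\le CK$.*

(c) *If $u\in C^2$, then $\|\nabla^2Vu(x)-\nabla^2u(x)\|\le C\max_{y\in U}\|\nabla^2u(y)-\nabla^2u(x)\|$.*

(d) *If $u\in C^{k+1}$ is convex and its derivatives of order $k+1$ are bounded by $A$, then $\nabla^2Vu(x)\succeq-CAh^{k-1}I$.*

*Proof.* Put $B_h:=h^{-n}B(\cdot/h)$. We begin with the classical Strang–Fix identity

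$$Vp=B_h*p\qquad\text{for polynomials }p\text{ of total degree at most }k.\tag{1}$$

The Fourier transform of $B$ is $\prod_\xi\sin(\xi\cdot y/2)/(\xi\cdot y/2)$. For $j\in\mathbb Z^n\setminus\{0\}$, at least $k+1$ of the integers $\xi\cdot j$ are nonzero. The transform therefore vanishes at $2\pi j$ with all its derivatives up to order $k$. Hence the $h\mathbb Z^n$-periodization of $y\mapsto p(y)B((x-y)/h)$ has no nonconstant Fourier terms. It equals its mean, which is (1).

Part (a) follows from (1), because $B$ is an even probability density. For (b), apply $V$ to $u-u(x)$ and note that at most $C$ terms contribute.

The gradient of $B$ is Lipschitz continuous. So (1) gives, for every $p$ as above,

$$\|\nabla^2(Vu-B_h*u)(x)\|\le Ch^{-2}\max_U|u-p|.$$

For (c), let $p$ be the Taylor polynomial of degree two at $x$, and use $\nabla^2(B_h*u)=B_h*\nabla^2u$. For (d), take the Taylor polynomial of degree $k$, and use the convexity of $B_h*u$. □

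We also use the fact that a function with a Lipschitz continuous gradient on $X$ is convex if its Hessian is positive semidefinite almost everywhere. This follows by mollification.

## 5. Perturbation over a Rectangular Grid

In this section we prove Theorem 2.2. The perturbation is a spline average of a modified gap between $f$ and its envelope. Smoothing, discretizing and restoring convexity with a small quadratic is the scheme used by Aguilera and Morin (2008). Here it is made quantitative, and arranged so that $q$ is nonnegative and has the required zeros.

### 5.1. CONSTRUCTION

Use the list $\Xi_1$. Since $\delta^{k+1}=h^{k-1}$, we have $h\le\delta$. Fix a smooth even probability density $\rho$ supported in $U(0,1)$, and set

$$\rho_\delta:=\delta^{-n}\rho(\cdot/\delta),\qquad Su:=V(\rho_\delta*u),\qquad r:=(R+1)\delta .$$

Take $N_0$ so large that $r\le1/40$.

Every B-spline coefficient of $Su$ that contributes at $x$ is an average of $u$ over $U(x,r)$. The operator $S$ reproduces affine functions, and $Sb-b$ is constant. The B-spline coefficients of $\partial_iSu$ are difference quotients of those of $Su$ (de Boor, 2001). Thus, if $u$ is $K$-Lipschitz on $X'$, those that contribute on $X$ lie in $[-K,K]$, and $Su$ is $K$-Lipschitz on $X$.

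For a parameter $\sigma>0$, put

$$F:=f+\sigma b,\qquad K:=L+3\sigma,\qquad\theta:=41Kr .$$

Then $F$ is $K$-Lipschitz on $X'$. Let $g_0$ be the supremum of the affine functions $\ell$ with slopes in $[-K,K]^n$ such that

$$\ell\le F\ \text{ on }X,\qquad\ell\le F-\theta\ \text{ on }\partial X .$$

For each vertex $v$, let $g_v:=SF(v)-2Kd_v$. Finally, define

$$g:=\max\{g_0,\max_vg_v\},\qquad w:=F-g,\qquad q:=Sw.\tag{2}$$

The function $g$ is convex and $2K$-Lipschitz on $\mathbb R^n$, and $q\in\mathcal S_{k,N}$. We write $w_0:=F-g_0$ and $w_v:=F-g_v$, so that $w$ is the minimum of these functions.

### 5.2. UNDERESTIMATION AND CONVEXITY

PROPOSITION 5.1. *On each cube in $X$, either all contributing B-spline coefficients of $q$ are nonnegative, or $q=Sw_v$ for some vertex $v$. Moreover, $q\ge0$ on $X$, and $q$ vanishes at the vertices.*

*Proof.* Let $X_r$ be the set of points within distance $r$ of $X$. The function $w_0$ is $2K$-Lipschitz on $X'$, nonnegative on $X$, and at least $\theta$ on $\partial X$. Hence $w_0\ge0$ on $X_r$.

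Let $y\in X_r$ and $t:=\|y-v\|_1$. Then $t-2r\le d_v(y)\le t$ and $|F(y)-SF(v)|\le K(t+r)$. Consequently,

$$K(t-5r)\le w_v(y)\le K(3t+r).\tag{3}$$

If $t\le8r$, then

$$w_v(y)\le25Kr=\theta-16Kr\le w_0(y).$$

In this case (3) also gives $w_{v'}(y)\ge K(1-13r)\ge25Kr$ for every other vertex $v'$. So $w=w_v$ on $X_r\cap U(v,8r)$.

Consider a cube $Q\subset X$. Its diameter is $nh\le r$. If $Q$ has distance at least $6r$ from every vertex, then (3) shows that $w\ge0$ within distance $r$ of $Q$. The first alternative holds, and $q\ge0$ on $Q$.

Otherwise $Q\subset U(v,7r)$ for some $v$, and on $Q$

$$q=Sw_v=SF-SF(v)+2Kd_v\ge Kd_v\ge0 .$$

This case includes the cube containing $v$, so $q(v)=0$. □

PROPOSITION 5.2. *There is $C_1\ge1$ such that*

$$\nabla^2\phi\succeq\big(2\sigma-C_1(\omega(\delta)+K\delta)\big)I\qquad\text{almost everywhere on }X.\tag{4}$$

*If $3C_1\delta\le1$ and $\sigma\ge C_1(\omega(\delta)+L\delta)$, then $q$ is admissible and $\mu_\infty(q)\le C\sigma$.*

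*Proof.* By (2),

$$\nabla^2\phi=(\nabla^2f-\nabla^2Sf)+2\sigma I+\nabla^2Sg .$$

On $U(x,Rh)$, the Hessian of $\rho_\delta*f$ is within $\omega(r)$ of $\nabla^2f(x)$. Lemma 4.2(c) therefore bounds the first term by $C\omega(\delta)$. The function $\rho_\delta*g$ is convex, and its derivatives of order $k+1$ are bounded by $CK\delta^{-k}$. Lemma 4.2(d) gives

$$\nabla^2Sg\succeq-CKh^{k-1}\delta^{-k}I=-CK\delta I .$$

This proves (4).

Under the stated conditions, $C_1(\omega(\delta)+K\delta)\le2\sigma$. So $\phi$ is convex, and $q$ is admissible by Proposition 5.1.

By Lemma 4.1, $g\ge g_0\ge\operatorname{env}F-\theta\ge E-\theta$ on $X$. Since $w$ is $3K$-Lipschitz, $q\le w+3Kr$ on $X$. Hence

$$\phi\ge g-\sigma b-3Kr\ge E-\tfrac n4\sigma-44Kr .$$

Finally, $Kr=(R+1)K\delta\le2(R+1)\sigma$. □

### 5.3. EXACTNESS

PROPOSITION 5.3. *Let $Z\subset D$ be compact, and let $\sigma=\sigma_N\to0$ as $N\to\infty$. Then $q=0$ on a neighbourhood of $Z$ for all sufficiently large $N$.*

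*Proof.* For $\gamma>0$, let $D_\gamma$ be the set of points $x$ such that $U(x,\gamma)\subset X$ and

$$f(y)-f(x)-\nabla f(x)\cdot(y-x)\ge\gamma\|y-x\|_1^2\qquad\text{for all }y\in X.\tag{5}$$

Let $x_0\in D$, and choose a ball around $x_0$, interior to $X$, on which $\nabla^2f$ is uniformly positive definite. For $x$ and $y$ in this ball, (5) holds with a small $\gamma$ by Taylor's formula. For $y\in X$ outside the ball and $x$ near $x_0$, the left side of (5) has a positive lower bound, by compactness and the definition of $D$. Thus a neighbourhood of $x_0$ lies in some $D_\gamma$. By compactness, a fixed neighbourhood of $Z$ lies in a single $D_\gamma$.

For large $N$ we have $\sigma\le\gamma/2$, $\theta\le\gamma^3/2$ and $5r\le\gamma$. Let $x\in D_\gamma$, and let $\ell$ be the tangent plane of $F$ at $x$. By (5),

$$F(y)-\ell(y)\ge\tfrac\gamma2\|y-x\|_1^2\qquad\text{for }y\in X,$$

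and the right side is at least $\theta$ on $\partial X$. So $\ell$ takes part in the supremum defining $g_0$, and $w_0(x)=0$. By (3), $w_v(x)\ge0$ for every $v$.

Hence $w=0$ on $D_\gamma$, and $q(x)=0$ whenever $U(x,r)\subset D_\gamma$. Since $r\to0$, the claim follows. □

*Proof of Theorem 2.2.* Take $\sigma=C_1(\omega(\delta)+L\delta)$ in Propositions 5.2 and 5.3. A minimizer $x^*$ as in the theorem belongs to $D$. For large $N$, $\phi=f$ near $x^*$. Then $x^*$ is a local, and hence global, minimizer of the convex function $\phi$. □

## 6. Perturbation over a Polyhedral Partition

We now prove Theorem 2.1. The function $f$ is first replaced by a quadratic spline $P$. A smoothed polyhedral approximation of $\operatorname{env}P$ is then subtracted from $P$.

The smoothing is that of Moreau (1965), which is known to turn polyhedral functions into piecewise quadratic ones (Rockafellar and Wets, 1998). The difficulty is that the common refinement of two partitions with $O(N^n)$ pieces could be much larger than $O(N^n)$. We prevent this by restricting the slopes to a lattice.

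LEMMA 6.1. *Let $P$ be $1$-Lipschitz on $X$, and let $N\ge16n$. There is a convex $C^1$ function $g$ such that*

$$\operatorname{env}P-17nh\le g\le P\ \text{ on }X,\qquad g=P\ \text{ at the vertices}.$$

*Moreover, $X$ has a partition into at most $CN^n$ convex polytopes, each contained in a cube, on which $g$ is quadratic.*

*Proof. Construction.* Let $\Pi:=h\mathbb Z^n\cap[-1,1]^n$ and $m(p):=\min_{y\in X}(P(y)-p\cdot y)$. For $p\in\Pi$ and for each vertex $v$, define

$$\ell_p(x):=p\cdot x+c_p,\qquad\ell_v(x):=P(v)-2d_v(x),$$

where

$$m(p)-16nh\le c_p\le m(p)-8nh.\tag{6}$$

Index all these functions by $a$. Their slopes $p_a$ lie in $h\mathbb Z^n\cap[-2,2]^n$. Put

$$\ell_a^+:=\ell_a+\tfrac h2\|p_a\|_2^2,\qquad G:=\max_a\ell_a^+,\qquad J(y):=\{a:\ell_a^+(y)=G(y)\}.$$

Any $n+2$ slopes are affinely dependent. So if $n+2$ of the functions $\ell_p^+$, $p\in\Pi$, agree at some point, their constants $c_p$ satisfy a nontrivial linear equation. Choose the $c_p$ in (6) outside these finitely many hyperplanes. Then

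$$|J(y)|\le n+1+2^n\qquad\text{for all }y.\tag{7}$$

Define

$$g(x):=\min_{y\in\mathbb R^n}\Big\{G(y)+\frac1{2h}\|x-y\|_2^2\Big\}.\tag{8}$$

This function is convex and $C^1$ (Moreau, 1965). The minimizer $y$ is unique, and it is characterized by $x=y+hp$ with $p\in\partial G(y)=\operatorname{conv}\{p_a:a\in J(y)\}$.

*Bounds.* Replacing $G$ by $\ell_a^+$ in (8) gives $g\ge\ell_a$. For $x\in X$, rounding $p\in[-1,1]^n$ to a nearest point of $\Pi$ changes

$$p\cdot x+m(p)=\min_{y\in X}\big(P(y)+p\cdot(x-y)\big)$$

by at most $nh/2$. Lemma 4.1 and (6) now give $g\ge\operatorname{env}P-17nh$.

Let $v$ be a vertex nearest to $x\in X$. Taking $y=x-hp_v$ in (8) yields

$$g(x)\le\max_a\Big\{\ell_a(x)+\tfrac h2\|p_a-p_v\|_2^2\Big\}\le\max\Big\{\ell_v(x),\ \max_{a\ne v}\ell_a(x)+8nh\Big\}.$$

Here $\ell_v(x)\le P(x)$, and $\ell_p(x)\le P(x)-8nh$ by (6). For every other vertex $v'$,

$$\ell_{v'}(x)\le P(x)-d_{v'}(x)\le P(x)-\tfrac12\le P(x)-8nh .$$

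Thus $g\le P$ on $X$. Together with $g\ge\ell_v$, this gives $g(v)=P(v)$.

*Pieces.* For each set $J$ of the form $J(y)$, let

$$Y_J:=\{y:J(y)\supset J\},\qquad\Delta_J:=\operatorname{conv}\{p_a:a\in J\},\qquad W_J:=Y_J+h\Delta_J .$$

The polyhedra $W_J$ cover $\mathbb R^n$. The affine hulls of $Y_J$ and $\Delta_J$ are orthogonal and have complementary dimensions. Hence the components of $x=y+hp\in W_J$ are affine functions of $x$. For any $a\in J$, $g(x)=\ell_a^+(y)+\frac h2\|p\|_2^2$ is then quadratic on $W_J$.

If $x$ is interior to $W_J$, then $y$ lies in the relative interior of $Y_J$, where $J(y)=J$. Since $x$ determines $y$, the $W_J$ have disjoint interiors. The required pieces are the full-dimensional sets $W_J\cap Q$, where $Q\subset X$ is a cube.

*Counting.* If $W_J$ meets $Q$, then $Y_J$ meets one of the $5^n$ cubes that form $Q+[-2h,2h]^n$. It therefore suffices to count the pairs $(J,Q')$ with $Y_J\cap Q'\ne\emptyset$, where $Q'$ is a cube in $X'':=[-2h,1+2h]^n$.

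For $y\in X''$, let $A(y):=\{i:y_i\notin h\mathbb Z\}$. Call $y$ a *corner* if the projections of the slopes $p_a$, $a\in J(y)$, affinely span $\mathbb R^{A(y)}$. In particular, grid points are corners.

Every vertex $y$ of the polytope $Y_J\cap Q'$ is a corner. Otherwise there is a nonzero direction $\tau\in\mathbb R^{A(y)}$ such that $p_a\cdot\tau$ is the same for all $a\in J(y)$. Then $y\pm s\tau\in Y_J\cap Q'$ for small $s$, which is impossible at a vertex. By (7), each corner belongs to at most $C$ of the polytopes $Y_J\cap Q'$. It remains to count the corners.

Fix a set $A$ of $j$ coordinates. The corners with $A(y)=A$ lie on at most $(N+5)^{n-j}$ flats, obtained by fixing the other coordinates at grid values. Restrict $G$ to one such flat. At each of these corners, the subdifferential of the restriction is a $j$-dimensional polytope with vertices in $h\mathbb Z^j\cap[-2,2]^j$. Its volume is at least $h^j/j!$.

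Subdifferentials of a convex function at distinct points have disjoint interiors. So the flat carries at most $j!\,(4N)^j$ such corners. Summing over the flats and over $A$ gives at most $CN^n$ corners. □

*Proof of Theorem 2.1.* Use the list $\Xi_2$, with $N\ge\max\{16n,R\}$. By Lemma 4.2(c), there is $\sigma=C\omega(h)$ such that $\|\nabla^2f-\nabla^2Vf\|\le2\sigma$ almost everywhere on $X$. Put $P:=V(f+\sigma b)$. Then $f-P$ is convex on $X$, because

$$\nabla^2(f-P)=\nabla^2f-\nabla^2Vf+2\sigma I\succeq0 .$$

By Lemma 4.2(b), $P$ is $K$-Lipschitz on $X$ with $K=C(L+\sigma)$, and

$$\varepsilon:=\max_X|f-P|\le C(\sigma+Lh).$$

Apply Lemma 6.1 to $P/K$, multiply the resulting function by $K$, and call it $g$. Set $q:=P-g$. This function is $C^1$, nonnegative and zero at the vertices, and $\phi=(f-P)+g$ is convex. The mesh of $P$ cuts each piece of $g$ into at most $C$ convex polytopes, on which $q$ is quadratic. Finally,

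$$\phi\ge\operatorname{env}P-17nKh-\varepsilon\ge E-17nKh-2\varepsilon\ge E-C\big(\omega(h)+Lh\big).\qquad\square$$

## 7. Lower Bounds on the Separation

Both parts of Theorem 2.3 use one elementary fact. The mean of a nonnegative concave function on an $m$-dimensional convex body is at least $1/(m+1)$ times its maximum. This follows by comparison with a cone.

### 7.1. ARBITRARY PARTITIONS

*Proof of Theorem 2.3(a).* The function $f$ is concave and vanishes at the vertices, so $E=0$. With $\varepsilon:=\mu_\infty(q)$, we have $-\varepsilon\le\phi\le0$. Since $-\phi$ is concave, $(n+1)\mu_1(q)\ge\varepsilon$.

Let $Y:=[\frac14,\frac34]^n$. By convexity, $|\partial_i\phi|\le4\varepsilon$ on $Y$. So the integral of $\partial_i^2\phi\ge0$ across $Y$, along a line parallel to $e_i$, is at most $8\varepsilon$. Therefore

$$\int_Y\sum_i\partial_i^2\phi\,dx\le16n\varepsilon\operatorname{vol}Y .$$

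It follows that $\sum_i\partial_i^2\phi\le32n\varepsilon$ on a set of volume at least $2^{-n-1}$.

On any one piece, $\partial_i^2\phi=6(a_i-x_i)$ for some constants $a_i$. The part of the above set in this piece lies in the simplex

$$\Big\{x:\ x_i\le a_i\ \text{for all }i,\quad\sum_i(a_i-x_i)\le\tfrac{16}3n\varepsilon\Big\}.$$

Its volume is $(16n\varepsilon/3)^n/n!\le(16\mathrm e\varepsilon/3)^n$. Hence $M(16\mathrm e\varepsilon/3)^n\ge2^{-n-1}\ge4^{-n}$, and

$$\varepsilon\ge\frac3{64\mathrm e}M^{-1/n}\ge\frac1{60}M^{-1/n}.\qquad\square$$

### 7.2. RECTANGULAR GRIDS

The idea is to construct a linear functional that annihilates $\phi$, is large on the kink of $E$, and is small on bounded functions that are concave parallel to the kink.

*Proof of Theorem 2.3(b).* Fix $x_3,\dots,x_n$, and write $(x,y)$ for $(x_1,x_2)$. Let $u:=E-\phi\ge0$ on this square, and $\varepsilon:=\max u$. In this proof

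$$h:=\frac1{4N},\qquad\delta:=h^{(k-1)/(k+1)}\ge h,$$

and $C$ depends only on $k$. Inserting knots preserves the hypothesis, so at the cost of changing $c_k$ we may assume $\delta\le1/16$.

*Choice of an interval.* For $|t|\le2\delta$, put $u_t(x):=u(x,x-t)$ on $[\frac18,\frac78]$. Since $E(x,x-t)$ is affine in $x$, the function $u_t$ is concave. Its values lie in $[0,\varepsilon]$, so $|u_t'|\le8\varepsilon$ on $[\frac14,\frac34]$.

Divide $[\frac14,\frac34]$ into $2N$ intervals of length $h$. For such an interval $T$, let $\lambda_t$ be the chord of $u_t$ over $T$, and let $s_T(t):=\max_T(u_t-\lambda_t)$. This number is at most $h$ times the decrease of $u_t'$ across $T$. Thus

$$\sum_Ts_T(t)\le16\varepsilon h .$$

At least $N$ of the intervals have no knot in their interior. One of these must satisfy

$$\int_{-2\delta}^{2\delta}s_T(t)\,dt\le\frac{64\varepsilon h\delta}{N}=256\,\varepsilon h^2\delta.\tag{9}$$

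Fix this $T$, and let $x_T$ be its midpoint.

*The functional.* Choose a smooth probability density $\kappa$, supported inside $T$, with $\int|\kappa^{(k+1)}|\le Ch^{-k-1}$. Fix a smooth function $\Psi$, supported in $[-1,1]$, with $\Psi^{(k-1)}=1$ on $[-\frac12,\frac12]$. Put $\psi(y):=\Psi((y-x_T)/\delta)$, and define

$$\Lambda(\varphi):=\iint\varphi(x,y)\,\kappa^{(k+1)}(x)\,\psi(y)\,dx\,dy .$$

On $T$, $\phi(\cdot,y)$ is a polynomial of degree at most $k$, so $\Lambda(\phi)=0$. The second derivative of $E(\cdot,y)$ is the unit point mass at $y$. Integration by parts gives

$$|\Lambda(u)|=|\Lambda(E)|=\Big|\int\kappa^{(k-1)}\psi\Big|=\Big|\int\kappa\,\psi^{(k-1)}\Big|=\delta^{1-k}.\tag{10}$$

*The estimate.* Substitute $y=x-t$ in $\Lambda(u)$. Only $x\in T$ and $|t|\le2\delta$ contribute. Split $u_t=\lambda_t+(u_t-\lambda_t)$.

On $T$ we have $|\lambda_t|\le\varepsilon$ and $|\lambda_t'|\le8\varepsilon$. So the derivative of order $k+1$ of $\lambda_t(x)\psi(x-t)$ with respect to $x$ is at most $C\varepsilon\delta^{-k-1}$ in absolute value. After $k+1$ integrations by parts in $x$, and integration in $t$, the first part contributes at most $C\varepsilon\delta^{-k}$.

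By (9), the second part contributes at most

$$Ch^{-k-1}\varepsilon h^2\delta=C\varepsilon\delta h^{1-k}=C\varepsilon\delta^{-k}.$$

Comparison with (10) gives $\varepsilon\ge\delta/C$.

The function $u$ is concave on each of the triangles $\{x\le y\}$ and $\{x\ge y\}$. Its integral over the square is therefore at least $\varepsilon/6$. Integration over $x_3,\dots,x_n$ completes the proof. □

## 8. Implementation

The perturbation of Theorem 2.1 requires $O(N^n)$ values of $f$ and bounds on $L$ and $\omega(h)$. A minimum over the grid points determines $m(p)$ to within $nh$, which is enough for (6). Evaluating (8) is a convex quadratic program.

The proof of Theorem 2.2, by contrast, uses an exact envelope. For $k=2$ this can be avoided if the error is measured in volume. Only the data of Meyer and Floudas (2005) are needed: for each cube $Q\subset X$, a symmetric interval matrix $\mathbf H_Q$ containing $\nabla^2f(x)$ for all $x\in Q$. Let $\eta$ be the largest distance between two members of the same $\mathbf H_Q$.

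For $q\in\mathcal S_{2,N}$, let $c_{Q,\nu}$ and $A_{Q,\nu}$, $\nu\in\{0,1,2\}^n$, be the coefficients of $q$ and $\nabla^2q$ in the tensor product Bernstein basis of degree two on $Q$. They depend linearly on $q$. Consider the semidefinite program

$$\begin{aligned}\min_{q\in\mathcal S_{2,N}}\ &\int_Xq\,dx\\ \text{subject to}\quad&q(v)=0&&\text{for all vertices }v\text{ of }X,\\ &c_{Q,\nu}\ge0&&\text{for all }Q,\nu,\\ &H-A_{Q,\nu}\succeq0&&\text{for all }Q,\nu\text{ and all extreme points }H\text{ of }\mathbf H_Q.\end{aligned}\tag{11}$$

It has $(N+2)^n$ variables and at most $CN^n$ constraints, each of order at most $n$. Its objective differs from $\mu_1(q)$ by a constant. Sign conditions on Bernstein coefficients are a standard convexity test (Dahmen, 1991), and the volume objective is that of Lasserre and Thanh (2013).

PROPOSITION 8.1. (a) *Every feasible point of (11) is admissible.*

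(b) *Consider a perturbation of Meyer and Floudas on this grid, with nonnegative α values such that $H+2\operatorname{diag}(\alpha)\succeq0$ for every cube $Q$ and all $H\in\mathbf H_Q$. It is feasible, so the optimum of (11) has no larger volume.*

(c) *For $N\ge N_0$, problem (11) has an optimal solution, and every optimal solution satisfies*

$$\mu_1(q)\le C\big(\eta+\omega(N^{-1/3})+LN^{-1/3}\big).$$

*Proof.* (a) The Bernstein basis is a nonnegative partition of unity. Hence $q\ge0$, and $\nabla^2f-\nabla^2q\succeq0$ on each cube.

(b) Here $A_{Q,\nu}=-2\operatorname{diag}(\alpha)$. Each univariate term is nonnegative and concave. On each interval, its middle Bernstein coefficient is therefore at least the mean of its two end values. So $c_{Q,\nu}\ge0$.

(c) The objective is a positive multiple of $\sum c_{Q,\nu}$, so its feasible sublevel sets are compact. It suffices to show that the spline (2), with $k=2$ and

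$$\sigma:=\eta+C_2(\omega(\delta)+L\delta),$$

is feasible for a suitable $C_2\ge C_1$. Proposition 5.2 then gives the bound.

Bernstein coefficients on $Q$ are convex combinations of the contributing B-spline coefficients, by knot insertion (de Boor, 2001). This gives $c_{Q,\nu}\ge0$ in the first alternative of Proposition 5.1.

In the second alternative, $q=Sw_v$ on $Q$. The B-spline coefficients of $(1-2v_i)\partial_iSw_v$ are at least $K$ on $X$, and hence so are its Bernstein coefficients. The Bernstein coefficients of $Sw_v$ form a single array over $X$, because neighbouring cubes share those on a common face. This array increases in each coordinate direction away from $v$, where its entry is $Sw_v(v)=0$. Again $c_{Q,\nu}\ge0$.

Next, $\nabla^2q=\nabla^2Sf-2\sigma I-\nabla^2Sg$, and $\nabla^2Sf$ is within $C\omega(\delta)$ of $\nabla^2f$. The third derivatives of $\rho_\delta*g$ are bounded by $CK\delta^{-2}$, and $h\delta^{-2}=\delta$. By Lemma 4.2(c), $\nabla^2q$ therefore varies by at most $C(\omega(\delta)+K\delta)$ on $Q$.

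Let $x_Q$ be the centre of $Q$. By equivalence of norms on polynomials, after scaling $Q$ to the unit cube,

$$\|A_{Q,\nu}-\nabla^2q(x_Q)\|\le C(\omega(\delta)+K\delta).$$

Together with (4), this shows that for some $C_2\ge C_1$ and all $H\in\mathbf H_Q$,

$$H-A_{Q,\nu}\succeq\big(2\sigma-\eta-C_2(\omega(\delta)+K\delta)\big)I=(1-3C_2\delta)\,\sigma I .$$

The right side is positive semidefinite for $N\ge N_0$. □

For a Lipschitz continuous Hessian and $\eta=O(1/N)$, problem (11) thus attains the order $N^{-1/3}$. By Theorem 2.3(b), this order is optimal when $n\ge2$.

## 9. Conclusion

Separability prevents the spline αBB underestimator from reaching the convex envelope. Once it is dropped, smooth spline perturbations that vanish at the vertices converge to the envelope for every $C^2$ function. For Lipschitz continuous Hessians and fixed $n\ge2$, the sharp worst-case orders are $N^{-1}$ with $O(N^n)$ quadratic polyhedral pieces and $N^{-(k-1)/(k+1)}$ with rectangular pieces of degree $k$.

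The price is $O(N^n)$ parameters in place of $O(nN)$, and constants that grow rapidly with $n$. The constructions are therefore suited to nonconvex terms in few variables, and their computational performance has not been tested. Exactness on compact subsets of $D$ has been proved only for the grid construction. Whether it can be combined with the order $N^{-1}$ in a single $C^1$ piecewise quadratic perturbation remains open.
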